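# Limits of Identification in Condensed Graphs of Missingness Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under missingness interference, a unit's outcome has one counterfactual version for each missingness pattern of its affectors. The theory of Srinivasan et al. for nonignorable missingness lets only one version influence the missingness indicators. We ask how far identification extends in their condensed graphs, where all versions share the same edges, for positive laws on finite state spaces.

Our main result assumes an unrestricted target law and conditionally independent indicators. Suppose the outcomes that influence missingness have $q$ levels and $m\ge2$ versions, and the nonignorable indicators can be assigned to parent units, at most $c$ to a unit. If $2^c\{1+m(q-1)\}\le q^m$, then in every such graph, at almost every law, the only identified single-world laws are those covered by missingness at random. This bound is sharp. Whenever it fails, there is such a graph in which the law of a nonignorably missing outcome, and even a joint law of versions that are never observed together, is identified at almost every law.

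We also give sound and complete nonparametric criteria for the full-observability law in all condensed graphs, and for single-world causal queries when every outcome with a child is subject to interference.

## 1. Introduction

When the members of a study interact, dropout can change values as well as hide them. A student who leaves a course also takes a study partner away from those who remain. Classical graphical models of missing data [2, 3] exclude this effect. Srinivasan et al. [1] introduced it under the name *missingness interference*. They showed that single-world queries are identified under missingness at random (MAR). For data missing not at random (MNAR), they gave a criterion for the full-observability law.

That criterion rests on their Assumption 1: among the versions of an outcome, only the one under full participation may be a parent of an indicator. Their own condensed graphs, which draw one vertex per unit's outcome, violate this assumption as soon as a unit with an affector influences an indicator. They also leave specific targets, such as causal effects, open under MNAR, and they set joint laws of several versions aside as requiring very strong assumptions.

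Related work addresses other parts of the problem. Without interference, [3] characterizes identification of the full law, [4] develops weighting arguments for the target law, and [5] builds nonidentifiability constructions. Mechanism shifts caused by missingness are studied in [6], and clusters of variables in [7]. Rank and completeness conditions can overcome self-censoring and colluders [8, 9], so a counterexample to identification need not describe a typical law. Joint laws of potential outcomes have been identified from proxies [10], multiple experiments [11] and support restrictions [12]. To our knowledge, none of this work treats indicators that depend on several versions of one outcome. We study that setting from three directions.

*Generic identification* asks what can be learned at almost every law. For unrestricted target laws and conditionally independent indicators, we prove a lower bound and construct examples that meet it. Take binary outcomes with $d\ge1$ affectors each. If the nonignorable indicators can be divided among their parents with at most $2^d-d-1$ per unit, then at almost every law no single-world law is identified beyond those given by the MAR result of [1]. One more indicator per unit is enough, in suitable graphs, to identify the law of an MNAR outcome together with a cross-world law.

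*Nonparametric identification* asks for a formula valid at every law. We show that the versions of an outcome can jointly store a variable that no single world reveals. This yields a complete criterion for the full-observability law in every condensed graph. It also yields one for single-world causal queries, provided every outcome with a child has an affector.

*Partial identification* asks how much is lost when identification fails. In the model used for the generic results, suppose every indicator is nonignorable and a similar counting condition holds. We show that the graph then leaves Manski's no-assumption bounds [13] on each mean unchanged, at every positive observed data law.

Sec. 2 fixes the model and Sec. 3 gives a graphical representation of it. The identification results are in Sec. 4. Sec. 5 applies them to longitudinal i.i.d. data, and Sec. 6 discusses what remains open. Proofs are in the Appendix.

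## 2. Missingness Interference, Condensed Graphs, and Identification

### 2.1. Missingness Interference

As in [1], we observe i.i.d. blocks of $n$ units. A block has fully observed covariates $\mathbf O$ and binary indicators $\mathbf R=(R_1,\dots,R_n)$. Unit $i$ has a set $\mathrm{aff}(i)$ of $d_i$ other units, its *affectors*, and is *affected* if $d_i\ge1$. Its outcome has $m_i=2^{d_i}$ versions $Z_i^a$, $a\in\{0,1\}^{\mathrm{aff}(i)}$, each with $q_i\ge2$ levels. We write $\tilde Z_i$ for the vector of versions and $\tilde{\mathbf Z}$ for the set of all counterfactuals.

A pattern $r$ *reveals* $Z_i^a$ if $r_i=1$ and $r_{\mathrm{aff}(i)}=a$. The *observed data law* is the law of $\mathbf O$, $\mathbf R$ and the counterfactuals revealed by $\mathbf R$. The *target law* is $p(\tilde{\mathbf Z},\mathbf O)$.

Let $I(i)=\{i\}\cup\mathrm{aff}(i)$. For a set of units or counterfactuals, $I(\cdot)$ is the union of the corresponding sets. A set $\mathbf Y$ of counterfactuals is *single-world* if some pattern $\rho$ reveals all of it. The patterns that do so are exactly those agreeing with $\rho$ on $I(\mathbf Y)$. If $\mathbf Y$ consists of everything revealed by $\rho=\mathbf 1$, then $p(\mathbf Y,\mathbf O,\mathbf R)$ is the *full-observability law*.

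### 2.2. Condensed Graphs

A *condensed graph* $\mathcal G$ [1, Sec. 3.2.1] is a directed acyclic graph on $\tilde Z_1,\dots,\tilde Z_n$, the covariates, the indicators and some hidden variables, in which every child of an indicator is an indicator. We do not draw the observed proxies. The model of $\mathcal G$ consists of the strictly positive laws $p(\tilde{\mathbf Z},\mathbf O,\mathbf R)$ that are margins of a law factorizing according to $\mathcal G$. All state spaces are finite. The kernel of $\tilde Z_i$ given its parents is unrestricted, which accounts for the hidden parent that the versions of an outcome share in [1].

A query is *identified at* $p$ if all members of the model with the same state spaces and observed data law as $p$ give it the same value. It is *nonparametrically identified* if this holds at every $p$, for all finite state spaces. For causal queries, a member of the model is a collection of kernels, and interventions act by truncating the factorization.

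### 2.3. Latent Projections

The latent projection of a graph keeps its non-hidden vertices. It has an edge $V\to W$ if there is a directed path from $V$ to $W$ with hidden interior. It has $V\leftrightarrow W$ if some hidden vertex has such paths to both. A *district* is a connected component under bidirected edges. A *collider path* is a path whose interior vertices are all colliders, and a single edge counts as one.

## 3. Graphical Representation of Affected Outcomes

Suppose Maya's result in a training program depends on whether her partner attends, and Theo's attendance depends on how much Maya stands to gain from her partner. Theo's indicator then responds to both versions of Maya's outcome. Either version can be observed, but the pair cannot.

We represent this by a graph $\mathcal G^\dagger$. For each affected unit $i$, relabel $\tilde Z_i$ as a hidden vertex $U_i$, keeping its edges, and attach each version $Z_i^a$ as a childless child of $U_i$. Taking $U_i=\tilde Z_i$ shows that every member of the model of $\mathcal G$ factorizes according to $\mathcal G^\dagger$.

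Call a single-world set $\mathbf Y$ *admissible* if it contains the outcome of every unaffected unit that has a child in $\mathcal G$. The full-observability set is always admissible. For admissible $\mathbf Y$, the counterfactuals outside $\mathbf Y$ are childless in $\mathcal G^\dagger$. Delete them, and let $\mathcal G_{\mathbf Y}$ be the latent projection onto $\mathbf Y\cup\mathbf O\cup\mathbf R$.

A *positive model on* $\mathcal G_{\mathbf Y}$ has an independent finite variable on each bidirected edge. Each vertex has a strictly positive kernel given its parents and the variables on its bidirected edges.

**Lemma 1.** *Let $\mathbf Y$ be admissible. Suppose two positive models on $\mathcal G_{\mathbf Y}$, with the same state spaces, agree on the law of $\mathbf O$, $\mathbf R$ and the revealed members of $\mathbf Y$. If they disagree on $p(\mathbf Y,\mathbf O,\mathbf R)$, or on $p(\mathbf Y\mid\mathrm{do}(\mathbf a))$ for some $\mathbf A\subseteq\mathbf O$, then that query is not nonparametrically identified in $\mathcal G$.*

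The proof uses additive secret sharing, a standard device from cryptography, to store $U_i$ in the versions of unit $i$.

## 4. Identification in Condensed Graphs

### 4.1. Nonparametric Identification

For $T\subseteq\{1,\dots,n\}$, let $\rho^T$ be $\rho$ with the coordinates in $T$ flipped. Let $y^{\rm obs}_T$ and $y^{\rm mis}_T$ be the parts of $y$ that $\rho^T$ does and does not reveal.

**Theorem 1.** *Let $\mathcal G$ be a condensed graph and $\mathbf Y$ an admissible set revealed by $\rho$. Then $p(\mathbf Y,\mathbf O,\mathbf R)$ is nonparametrically identified if and only if $\mathcal G_{\mathbf Y}$ has no collider path between any $Z_i^a\in\mathbf Y$ and any $R_k$ with $k\in I(i)$. The identifying functional is given recursively by*
$$
p(y,o,\rho^T)=\prod_{S\subseteq T}\psi_S,\qquad 
\psi_T=\frac{p(y^{\rm obs}_T,o,\rho^T)}{\sum_{y^{\rm mis}_T}\prod_{S\subsetneq T}\psi_S}.\tag{1}
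$$

*Proof.* See Appendix B.

The recursion is that of the no self-censoring model [14], and the form of the criterion comes from [1, 3]. The new points are the graph in which the criterion must be read and its necessity when other worlds are also observed.

For example, let unit 4 be the only affector of units 1 and 2, and let the edges be $\tilde Z_1\to R_3\leftarrow\tilde Z_2\to R_1$. With all versions drawn separately, there is no e-colluding path in the sense of [1]. However, $\mathcal G_{\mathbf Y}$ contains $Z_1^1\leftrightarrow R_3\leftrightarrow R_1$, so the full-observability law is not identified. Deleting $\tilde Z_2\to R_3$ restores identification, although Assumption 1 of [1] still fails.

We turn to marginal and causal queries. Fix a possibly empty set of treatments $\mathbf A\subseteq\mathbf O$. Let $\mathbf Y^*$ consist of $\mathbf Y$ and its ancestors in $\mathcal G_{\mathbf Y}$ after $\mathbf A$ is deleted, and let $D$ be a district of the subgraph induced by $\mathbf Y^*$. Adapting the hedge of [15], we define an *e-hedge for $D$* to be a set $T$ such that:

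1. $D\subsetneq T\subseteq D\cup\mathbf O\cup\mathbf R$;
2. the subgraph induced by $T$ is a single district;
3. every vertex of $T$ has a directed path within $T$, possibly of length zero, to $D$ or to some $R_k$ with $k\in I(\mathbf Y\cap D)$.

**Theorem 2.** *Suppose every unit whose outcome has a child in $\mathcal G$ is affected, and let $\mathbf Y$ be single-world. Then $p(\mathbf Y\mid\mathrm{do}(\mathbf a))$ is nonparametrically identified if and only if no district of $\mathbf Y^*$ has an e-hedge. This can be checked in polynomial time.*

*Proof.* See Appendix B.

### 4.2. Generic Identification

The counterexamples behind Theorems 1 and 2 are special laws, so a rank condition might exclude them. To decide when this is possible, we fix the state spaces and work in the following model.

**Assumption A.** The target law is an arbitrary positive law, and
$$
p(r\mid\tilde z,o)=\prod_{k=1}^n\pi_k(r_k\mid \mathrm{pa}(R_k)),
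$$
where the parents of $R_k$ are vectors $\tilde Z_j$ or covariates, and the $\pi_k$ are arbitrary positive kernels.

Self-censoring and affector-censoring are allowed. "Almost every" refers to Lebesgue measure on these parameters.

Let $K$ index the *nonignorable* indicators, meaning those with an outcome parent. If $I(\mathbf Y)\cap K=\emptyset$, the MAR result [1, Theorem 3] gives
$$
p(\mathbf Y)=\sum_o p(\mathbf Y\mid \mathbf R_{I(\mathbf Y)}=\rho_{I(\mathbf Y)},o)\,p(o).
$$
We then say that $p(\mathbf Y)$ is *covered by MAR*.

An *assignment* sends each $k\in K$ to a unit whose outcome is a parent of $R_k$. The *load* $c_j$ is the number of indicators sent to unit $j$. Define
$$
\kappa_j=\frac{q_j^{m_j}}{1+m_j(q_j-1)}.
$$
The numerator counts the joint states of $\tilde Z_j$. The denominator is the dimension of the span of the functions of a single version. The ratio is also the Hamming bound for single-error-correcting codes of length $m_j$.

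**Theorem 3 (Lower bound).** *Under Assumption A, suppose some assignment has $2^{c_j}\le\kappa_j$ for all $j$. Then the following holds for almost every mechanism and every positive target law. If $I(i)\cap K\ne\emptyset$, no mean $\mathbb E f(Z_i^a)$ with $f$ nonconstant is identified, even when the mechanism is known. Hence a single-world law $p(\mathbf Y)$ is identified if and only if it is covered by MAR.*

*Proof.* See Appendix B.

The matching examples come from a family in which we can find the exact condition. Let $J$ be a nonempty set of units and put $N=\prod_{j\in J}q_j^{m_j}$. For a single-world set $\mathbf Y$ of counterfactuals of units outside $J$, define
$$
h(\mathbf Y)=\sum_F\ \prod_{Z_j^a\in F}(q_j-1).
$$
The sum runs over the sets $F$ of counterfactuals of $J$, including $\emptyset$, for which $F\cup\mathbf Y$ is single-world.

**Theorem 4 (Exact threshold).** *Under Assumption A, suppose each $R_k$ with $k\in K$ has exactly the parents $\tilde Z_J$, the other indicators have no parents, and $I(J)\cap K=\emptyset$. Let $\mathbf Y$ be as above, with $s=|I(\mathbf Y)\cap K|\ge1$.*

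1. *If $2^{|K|-s}h(\mathbf Y)<N$, then at almost every law $p(\mathbf Y)$ is not identified, even when the mechanism is known.*
2. *If $2^{|K|-s}h(\mathbf Y)\ge N$ and $\mathbf O$ takes at least $N$ values, then at almost every law $p(\tilde Z_J,\mathbf Y,\mathbf O,\mathbf R)$ is identified, with the mechanism unknown.*

*Proof.* See Appendix B.

With such a covariate, the single-world law $p(\mathbf Y)$ therefore becomes identified at the same point as its joint law with every version of every unit in $J$.

**Corollary 1 (Sharpness).** *Fix integers $q\ge2$, $d\ge1$ and $c\ge1$, and let $m=2^d$. Consider the models satisfying Assumption A in which every unit with an indicator child has $q$ levels and $d$ affectors, and some assignment has all loads at most $c$. One of them has a single-world law that is not covered by MAR and is identified at almost every law if and only if*
$$
2^c\{1+m(q-1)\}>q^m .\tag{2}
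$$

*Proof.* Necessity is Theorem 3. For sufficiency, write $h=1+m(q-1)$ and choose $g$ with $(2^ch/q^m)^g\ge2$. Let $J$ consist of $g$ units, each with its own $d$ affectors outside $J$. Let $K$ consist of $cg$ further, unaffected units. Take the graph and covariate of Theorem 4, and assign $c$ indicators to each unit of $J$. If $\mathbf Y$ is the outcome of one unit of $K$, then $s=1$, $h(\mathbf Y)=h^g$ and $N=q^{mg}$, so part 2 applies. $\square$

The largest load allowed by Theorem 3 is $\lfloor\log_2\kappa_j\rfloor$, which is $2^d-d-1$ for binary outcomes:

| Levels | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $q=2$ | 0 | 1 | 4 | 11 |
| $q=3$ | 0 | 3 | 8 | 20 |
| $q=4$ | 1 | 4 | 11 | 26 |

To illustrate Theorem 4, let Maya's outcome be binary, and let her and her partner's attendance be completely random. Let no one else be affected, so that $N=4$ and $h(\mathbf Y)=3$ for Theo's outcome. If only Theo's attendance responds to Maya, his mean is almost never identified. Now let a second person's attendance respond to her as well, and suppose a four-level covariate is recorded. Since $2\cdot3\ge4$, Theo's mean is almost always identified. So is the probability that Maya is harmed by her partner's absence.

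The eigendecomposition used in part 2 is standard in latent class and measurement error models [16–18]. The threshold comes from a rank computation that specializes the mechanism to a partition of the counterfactual states. Similar specializations appear in rigidity theory [19] and in the study of secant varieties [20].

### 4.3. Sharp Bounds

When all indicators are nonignorable, the graph may carry no information about a mean.

**Theorem 5.** *Under Assumption A, suppose $K=\{1,\dots,n\}$ and some assignment has $2^{c_j}\le q_j^{m_j-2}$ whenever $c_j\ge1$. Then every positive observed data law arises from the model. Given such a law, a counterfactual $V$ and a nonconstant $f$, the compatible values of $\mathbb Ef(V)$ form the open interval*
$$
(\alpha+\beta\min f,\ \alpha+\beta\max f),
$$
*where $\alpha=\mathbb E[f(V)\,\mathbb I(\mathbf R\text{ reveals }V)]$ and $\beta=p(\mathbf R\text{ does not reveal }V)$.*

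*Proof.* See Appendix B.

For example, place $n\ge4$ binary units on a ring, let each be affected by its two neighbors, and give $R_k$ the single parent $\tilde Z_{k+2}$. Without interference, this graph identifies the full law [3]. With interference, it has no testable implications and gives only the no-assumption bounds on each mean.

## 5. Implications for I.I.D. Settings

As in [1, Sec. 5], the units of a block can be read as the visits of one patient. Suppose a $q$-level measurement at the second visit has two versions, according to attendance at the first. Let attendance at these two visits be completely random. Let attendance at each of $c\ge1$ later visits depend on the two versions alone, and let the later measurements be unaffected.

Under Assumption A, and with a baseline covariate of at least $q^2$ levels, Theorem 4 applies. The law of a later measurement is identified at almost every law exactly when $2^{c-1}(2q-1)\ge q^2$, that is, when $q<2^c$. Without interference, adjusting for the second measurement identifies it for every $q$ and $c$.

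An analyst may instead assume that attendance depends only on the version that was realized. That is a context-specific restriction, and our lower bounds do not apply to it.

## 6. Discussion

Under Assumption A, inequality (2) gives the exact load at which a condensed graph can begin to identify, at almost every law, single-world laws beyond the MAR result of [1]. It does not say that every graph with a larger load does so. A complete criterion for generic identification in arbitrary graphs remains open, as does the effect of edges between indicators on the threshold. We have not studied the precision of estimators based on Theorem 4.

Theorem 1 depends on the versions of a unit sharing their edges. Let unit 3 be the only affector of unit 2, and consider the graph with edges $Z_1\to Z_2^0\to R_1$ and $Z_2^0\leftrightarrow Z_2^1$. Projecting out $Z_2^0$ leaves the self-censoring edge $Z_1\to R_1$. Yet adjustment for $Z_2^0$ identifies $p(Z_1)$, and
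$$
p(Z_1,Z_2^1,R_1=0)=p(Z_1)\,p(Z_2^1)-p(Z_1,Z_2^1,R_1=1),
$$
so the full-observability law is identified. A complete theory for graphs with version-specific edges will have to combine data from different worlds in this way.

## Appendix A. District Factorization and a Partition Lemma

**District factorization.** For a vertex set $S$ of a latent projection, let $Q[S]$ be the law of $S$ under intervention on all other non-hidden vertices. It depends only on $S$ and its parents, and it is positive when the joint law is. We use the following facts [21, 22].

- (F1) If $S'$ is closed under taking ancestors in the subgraph induced by $S$, then $Q[S']=\sum_{S\setminus S'}Q[S]$.
- (F2) $Q[S]$ is the product of $Q[D]$ over the districts $D$ of that subgraph, and each factor is a known functional of $Q[S]$.
- (F3) $p(\mathbf Y\mid\mathrm{do}(\mathbf a))=\sum_{\mathbf Y^*\setminus\mathbf Y}Q[\mathbf Y^*]$, evaluated at $\mathbf A=\mathbf a$.

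**Lemma 2.** *Let $\mathcal H$ be an $h$-dimensional space of real functions on a set $X$ of $N$ points, invariant under a transitive group of permutations of $X$. Let $L\ge1$ be an integer.*

1. *If $Lh\le N$, then $X$ splits into $L$ classes such that no nonzero member of $\mathcal H$ vanishes on a whole class.*
2. *If $Lh\ge N$, then $X$ splits into $L$ classes, some possibly empty, such that every function on a class is the restriction of a member of $\mathcal H$.*

*Proof.* The evaluation functionals on $\mathcal H$ define a matroid on $X$ with rank function $\mathrm{rk}(E)=\dim\mathcal H|_E$. The group maps bases to bases. By transitivity, a uniformly random image of a fixed basis contains each point with probability $h/N$. Its intersection with $E$ is independent, so $\mathrm{rk}(E)\ge h|E|/N$.

By the matroid union theorem [23, Ch. 42], the largest union of $L$ independent sets has size
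$$
\min_{E\subseteq X}\{N-|E|+L\,\mathrm{rk}(E)\}\ \ge\ \min(N,Lh).
$$
In case 1 this gives $L$ disjoint bases, and we distribute the remaining points among them arbitrarily. In case 2 it gives a cover by $L$ independent sets, which we shrink to a partition. $\square$

We always apply Lemma 2 with the group that permutes the levels of each counterfactual separately.

## Appendix B. Proofs

### Proof of Lemma 1

We apply the same construction to both models.

*A positive law on $\mathcal G^\dagger$.* Generate the variable of each bidirected edge as a fresh coordinate of a hidden vertex that gives rise to that edge. Every input to every kernel can now reach its recipient along a directed path of $\mathcal G^\dagger$ with hidden interior. Fix one path for each input and recipient. Give every interior vertex a separate coordinate for that path, which copies the preceding value with probability $1-\epsilon$ and is otherwise uniform.

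A recipient with kernel $k(v\mid w)$ then receives $w$ through a channel $C_\epsilon(w'\mid w)$, independently of other recipients. The channel tends to the identity as $\epsilon\to0$. Give the recipient the kernel $k'$ that solves
$$
\sum_{w'}C_\epsilon(w'\mid w)\,k'(v\mid w')=k(v\mid w).
$$
For small $\epsilon$ the solution exists, is strictly positive, and sums to one over $v$. Summing out the copies restores $k$. Thus $(\mathbf Y,\mathbf O,\mathbf R)$ follows the given model, also under interventions on covariates. Let the counterfactuals outside $\mathbf Y$ be independent and uniform. All kernels on $\mathcal G^\dagger$ are now strictly positive.

*A positive law on $\mathcal G$.* For each affected unit, identify the state space of $U_i$ with a cyclic group. Draw shares $(E_i^a)_a$ uniformly subject to $\sum_aE_i^a=U_i$, and replace $Z_i^a$ by $(Z_i^a,E_i^a)$. The children of $U_i$ can compute it from the enlarged vector $\tilde Z_i$. The law therefore factorizes according to $\mathcal G$, with strictly positive kernels.

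Since $m_i\ge2$, any fixed choice of one share per unit is uniform and independent of $\mathbf O$, $\mathbf R$ and the original counterfactuals. A pattern reveals at most one share per unit. Hence the observed data consist of $\mathbf O$, $\mathbf R$, the revealed original members of $\mathbf Y$, and conditionally uniform noise. The two observed data laws agree, and the query still differs. $\square$

### Proof of Theorem 1

**Soundness.** By (F2), $p(y,o,r)=\prod_DQ[D]$ over the districts of $\mathcal G_{\mathbf Y}$. Any two vertices of $D\cup\mathrm{pa}(D)$ are joined by a collider path. So no factor involves both $Z_i^a$ and an $R_k$ with $k\in I(i)$. Define
$$
\log\psi_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log p(y,o,\rho^S).
$$
Möbius inversion gives the first equation in (1).

A factor $Q[D]$ cancels from $\psi_T$ unless it involves every $R_k$ with $k\in T$. If $\rho^T$ does not reveal $Z_i^a\in\mathbf Y$, then $T$ meets $I(i)$, so $\psi_T$ does not depend on $Z_i^a$. Summing the first equation over $y_T^{\rm mis}$ now gives the second. Its numerator is observed, so induction on $|T|$ identifies every $\psi_T$.

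**Completeness.** Let $V_0,V_1,\dots,V_\ell,R_k$ be a collider path with $V_0=Z_i^a$ and $k\in I(i)$. Code all variables as $\pm1$, with $R_k=+1$ standing for $\rho_k$. Then $V_0$ is unobserved when $R_k=-1$. Vertices off the path are independent fair signs. We construct positive models indexed by $|\theta|<1/2$.

If the path is the edge $V_0\to R_k$, take
$$
p(v_0)=\frac{1+\theta v_0}{2},\qquad p(R_k=1\mid v_0)=\frac1{2(1+\theta v_0)}.
$$

Otherwise, for $1\le t\le\ell$, let $\xi_t$ be a fair sign on the edge between $V_{t-1}$ and $V_t$. If the first edge is directed, let $V_0$ be fair and put $\xi_1=V_0$. Put $\xi_0=1$ and $\xi_{\ell+1}=\theta g$, where $g$ depends on the last edge:

- If it is $V_\ell\leftarrow R_k$, let $R_k$ be fair and let $g=\mathbb I(R_k=-1)$.
- If it is bidirected, put a fair sign $\zeta$ on it, give $R_k$ conditional mean $\zeta/2$, and let $g=1-2\zeta$.

In both cases $\mathbb E[g\,\mathbb I(R_k=1)]=0$ and $\mathbb E[g\,\mathbb I(R_k=-1)]>0$. Give each $V_t$ not yet specified the conditional mean $\xi_t\xi_{t+1}/2$.

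Expand the product of the kernels of $V_0,\dots,V_\ell$ and average over the signs. A term survives only if each of $\xi_1,\dots,\xi_\ell$ occurs an even number of times, so it contains all of the $v_t$ or none. In every case, including the single directed edge,
$$
p(v_0,\dots,v_\ell,r_k)=2^{-\ell-2}+C\theta\,v_0\cdots v_\ell\,\mathbb I(r_k=-1)
$$
for a constant $C>0$. This law depends on $\theta$, but the second term vanishes when $r_k=1$ or when $v_0$ is summed out. Lemma 1 applies. $\square$

### Proof of Theorem 2

Under the hypothesis, $\mathbf Y$ is admissible and its members are childless in $\mathcal G_{\mathbf Y}$. The set $\mathbf Y^*$ contains no indicators. Write $\mathbf R_D=\{R_k:k\in I(\mathbf Y\cap D)\}$.

**Soundness.** By (F2) and (F3), it suffices to identify $Q[D]$ for each district $D$ of $\mathbf Y^*$. Start from $T=D\cup\mathbf O\cup\mathbf R$. We maintain two properties: $Q[T\setminus\mathbf Y]$ is identified, and $Q[T]$ is identified at the arguments where $\mathbf R_D$ agrees with $\rho$. Both hold initially by (F1). Alternate the following steps.

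1. Replace $T$ by the district $T'$ of its induced subgraph that contains $D$. The other districts contain no member of $\mathbf Y$, so they are also districts of $T\setminus\mathbf Y$. Their kernels are identified by (F2). Dividing $Q[T]$ and $Q[T\setminus\mathbf Y]$ by the product of these kernels gives both properties for $T'$.
2. Replace $T$ by the set of vertices with a directed path within $T$ to $D\cup\mathbf R_D$. No member of $\mathbf R_D$ is removed, so (F1) preserves both properties.

The process stabilizes in polynomial time. If it ends at $D$, then $Q[D]$ is identified, because it does not depend on the indicators. Otherwise the final set is an e-hedge. Every e-hedge survives both steps, so the process also decides whether one exists.

**Completeness.** Let $T$ be an e-hedge for $D$, and put $B=T\cap\mathbf R_D$. For each vertex of $T\setminus(D\cup B)$, select one edge to a child in $T$. Choose a bidirected spanning tree of $T$ that extends a spanning tree of $D$, and put independent fair signs on its edges. Code all vertices as $\pm1$, with $+1$ standing for $\rho_k$ at each $R_k\in\mathbf R_D$. Vertices outside $T$ are independent and fair.

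In Model 1, each $V\in T$ has conditional mean $\sigma_V/2$. Here $\sigma_V$ is the product of the signs on its tree edges and the values of its parents along selected edges. Expand $\prod_{V\in T}(1+v\sigma_V/2)$. The term for a subset of $T$ has mean zero if a tree edge leaves that subset. Only $\emptyset$ and $T$ remain, so
$$
p_1(v_T)=2^{-|T|}\Big(1+2^{-|T|}\prod_{V\in D\cup B}v\Big).
$$

Model 2 changes only the kernels in $D$. Each $V\in D$ has conditional mean $2^{-|T|/|D|}$ times the product of the signs on its tree edges within $D$. A sign on a tree edge between $D$ and $T\setminus D$ now enters only one kernel. Every component of the tree restricted to $T\setminus D$ meets such an edge. Thus only the terms for $\emptyset$ and $D$ remain, and
$$
p_2(v_T)=2^{-|T|}\Big(1+2^{-|T|}\prod_{V\in D}v\Big).
$$
The two laws agree unless some member of $B$ equals $-1$. In that case a member of $\mathbf Y\cap D$ is unobserved, and summing it out removes the difference.

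Under $\mathrm{do}(\mathbf a)$, the product $\prod_{V\in D}V$ has mean $2^{-|T|}$ in Model 2. It has mean zero in Model 1, for one of two reasons:

- If $T$ meets $\mathbf A$, no nonempty subset survives in the truncated expansion.
- If $T$ avoids $\mathbf A$, then $B\neq\emptyset$, and the formula for $p_1$ applies. Indeed, $B=\emptyset$ would give $T\subseteq\mathbf Y^*$, contradicting that $D$ is a district of $\mathbf Y^*$.

It remains to carry the difference to $\mathbf Y$. For each covariate in $D$, fix a directed path within $\mathbf Y^*$ to a member of $\mathbf Y$. Give each later vertex on the path an extra sign, with conditional mean half the preceding sign. These signs are generated from always observed variables by the same rule in both models, and the original coordinates do not depend on them. So the laws of what is observed still agree.

The product of the terminal signs and the original signs of $\mathbf Y\cap D$ is a function of $\mathbf Y$. Its interventional mean is a fixed positive multiple of that of $\prod_{V\in D}V$, so it differs between the models. Lemma 1 applies. $\square$

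### Proof of Theorem 3

Fix a covariate value $o$ and write $x$ for a value of $\tilde{\mathbf Z}$. For $t\in\{0,1\}^K$, put $\pi_t(x)=\prod_{k\in K}\pi_k(t_k\mid x,o)$. Let $\mathcal H(t)$ be the span, over patterns $r$ with $r_K=t$, of all functions of the counterfactuals revealed by $r$. Define
$$
\mathcal V(\pi)=\sum_t\pi_t\,\mathcal H(t).
$$
This space contains the constants.

The indicators outside $K$ contribute factors that do not depend on $x$. So every observed probability at $o$ has the form $\sum_xp(x,o)v(x)$ with $v\in\mathcal V(\pi)$. If $f\notin\mathcal V(\pi)$, there is a vector $\mu$ orthogonal to $\mathcal V(\pi)$ but not to $f$. Adding a small multiple of $\mu$ to $p(\cdot,o)$ preserves positivity, total mass and the observed data law, and it changes $\mathbb Ef$.

Fix $Z_i^a$ with $I(i)\cap K\ne\emptyset$. Let $\mathcal F$ be the space of functions of $Z_i^a$ that sum to zero over its levels. It suffices to show that, for almost every $\pi$, the linear map
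$$
\Phi_\pi:\ \mathcal F\oplus\bigoplus_t\mathcal H(t)\to\{\text{functions of }x\},\qquad (f,(g_t))\mapsto f+\sum_t\pi_tg_t
$$
is injective. Its matrix is polynomial in the parameters of the mechanism. It is therefore enough to find one parameter value, possibly on the boundary, at which it is injective. A maximal minor is then a nonzero polynomial, and its zero set is null.

Let $\mathcal H_j$ be the span of the functions of a single version of unit $j$. It has dimension $1+m_j(q_j-1)$. Since $2^{c_j}\le\kappa_j$, Lemma 2 splits the states of $\tilde Z_j$ into $2^{c_j}$ classes, and restriction of $\mathcal H_j$ to each class is injective. Label the classes by $\{0,1\}^{c_j}$. Let the indicators assigned to $j$ equal the label of the class containing $\tilde Z_j$.

For this deterministic mechanism, $\pi_t$ is the indicator function of a product of classes $E_t$, and the sets $E_t$ are disjoint. Restriction of $\mathcal H=\bigotimes_j\mathcal H_j$ to $E_t$ is a tensor product of injective maps, so it is injective. A pattern reveals at most one version per unit, so $\mathcal F$ and every $\mathcal H(t)$ lie in $\mathcal H$.

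Suppose $\Phi_\pi(f,(g_t))=0$. Then $f+g_t$ vanishes on $E_t$, and hence everywhere, for each $t$. Choose $k\in I(i)\cap K$ and a $t$ for which the value $t_k$ prevents $Z_i^a$ from being revealed. This $g_t$ does not depend on $Z_i^a$, so $f$ is constant and therefore zero. It follows that every $g_t$ is zero.

A union over the finitely many counterfactuals gives a single null set of mechanisms. $\square$

### Proof of Theorem 4

Write $x$ for a value of $\tilde Z_J$, and put $S=I(\mathbf Y)\cap K$. Let $\mathcal H$ be the span, over patterns revealing $\mathbf Y$, of the functions of the revealed coordinates of $x$. Split the functions of each coordinate into constants and functions summing to zero. This decomposes $\mathcal H$ into one direct summand for each set $F$ in the definition of $h(\mathbf Y)$, so $\dim\mathcal H=h(\mathbf Y)$. Define
$$
w(x)=\prod_{k\in S}\pi_k(\rho_k\mid x),\qquad
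\mathcal V=\sum_{t\in\{0,1\}^{K\setminus S}}\Big(\prod_{k\in K\setminus S}\pi_k(t_k\mid\cdot)\Big)\mathcal H .
$$
Because $I(J)\cap K=\emptyset$, the revealed coordinates of $x$ do not depend on $r_K$. Consider the observed probabilities of $\mathbf Y=y$, $\mathbf O=o$, a pattern revealing $\mathbf Y$, and the revealed coordinates of $x$. Their linear combinations are exactly the quantities
$$
\sum_xp(x,y,o)\,w(x)\,v(x),\qquad v\in\mathcal V.\tag{3}
$$

**Part 1.** Here $\dim\mathcal V\le2^{|K|-s}h(\mathbf Y)<N$. Fix the kernels outside $S$ and a nonzero $\nu$ orthogonal to $\mathcal V$. As the kernels in $S$ vary, $w$ ranges over an open set. Thus $\sum_x\nu(x)/w(x)$ is a nonzero rational function of those kernels, and it is nonzero almost everywhere.

For each $V\in\mathbf Y$, choose a nonzero function $\chi_V$ that sums to zero over the levels of $V$. Perturb the target law by a small multiple of
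$$
\frac{\nu(x)}{w(x)}\prod_{V\in\mathbf Y}\chi_V(v),
$$
taken constant in all other coordinates. The perturbation has total mass zero.

The mechanism does not depend on $\mathbf Y$. So at a pattern that hides some $V\in\mathbf Y$, the perturbation vanishes on summing out $V$. At a pattern revealing $\mathbf Y$, it vanishes because $\nu$ is orthogonal to $\mathcal V$. The observed data law is unchanged, while $p(\mathbf Y)$ changes whenever $\sum_x\nu(x)/w(x)\ne0$. Fubini's theorem gives the claim.

**Part 2.** By Lemma 2, the values of $x$ split into $2^{|K|-s}$ classes, on each of which $\mathcal H$ restricts to all functions. Let $\mathbf R_{K\setminus S}$ be the label of the class containing $x$. For this deterministic mechanism, $\mathcal V=\mathbb R^N$. A suitable minor is therefore a nonzero polynomial, and $\mathcal V=\mathbb R^N$ for almost every mechanism.

Fix $k\in S$. At almost every law, the $N$ numbers $\pi_k(1\mid x)$ are also distinct, and the matrix $P=(p(x,o))_{x,o}$ has rank $N$. Take a law with all three properties.

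Let $W$ consist of the indicators other than $R_k$ and the revealed coordinates of $x$. Put $\Gamma=(p(W=u\mid x))_{u,x}$ and $\Delta=\mathrm{diag}(\pi_k(1\mid x))$. The row space of $\Gamma$ contains $\mathcal V$, so $\Gamma$ has rank $N$. Given $x$, the variables $W$, $R_k$ and $\mathbf O$ are mutually independent. The observed matrices of $p(W,\mathbf O)$ and $p(W,\mathbf O,R_k=1)$ are therefore $M=\Gamma P$ and $M_1=\Gamma\Delta P$. With $+$ denoting the Moore–Penrose inverse,
$$
M_1M^+=\Gamma\Delta\Gamma^+ .\tag{4}
$$
Any other law in the model with the same observed data law satisfies (4) with its own factors, because $\operatorname{rank}M=N$ forces them to have full rank.

The nonzero eigenvalues of $M_1M^+$ are simple and equal the numbers $\pi_k(1\mid x)$. The corresponding eigenvectors, normalized to sum to one, are the columns of $\Gamma$. Every coordinate of $x$ is revealed by some pattern, and all patterns have positive probability. The support of a column therefore determines its label $x$. This identifies $\Gamma$ and $\Delta$, and hence the whole mechanism.

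Finally, $w$ is positive and $\mathcal V=\mathbb R^N$, so (3) determines $p(x,y,o)$. Multiplying by the mechanism gives $p(\tilde Z_J,\mathbf Y,\mathbf O,\mathbf R)$. $\square$

### Proof of Theorem 5

A *cell* specifies $o$, a pattern $r$, the values revealed by $r$, and the value of $V$ if $V$ is not among them. We show that every positive law $\tau$ on cells arises from the model. The construction is a simple code for a memory with stuck positions, in the sense of [24].

For each unit with $c_j\ge1$, identify its levels with the integers modulo $q_j$ and list $m_j-1$ of its versions, none equal to $V$. Let the indicators assigned to $j$ be a function of the $m_j-2$ successive differences in this list. Since $2^{c_j}\le q_j^{m_j-2}$, we can choose this function to be onto $\{0,1\}^{c_j}$. Call the resulting deterministic mechanism $\pi^0$.

A cell prescribes at most one listed version of each unit, which leaves all differences free. Hence every cell is produced by some $(\tilde z,o)$.

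Let $L_\pi$ be the linear map from target laws to laws on cells. Then $L_{\pi^0}$ has full row rank. Spreading the mass of each cell evenly over its preimage gives a positive $p_0$ with $L_{\pi^0}p_0=\tau$. For a positive mechanism $\pi$ close to $\pi^0$, put
$$
p=p_0+L_\pi^+(\tau-L_\pi p_0).
$$
Full row rank persists, so $L_\pi p=\tau$, and $p$ is positive by continuity. It has total mass one because $L_\pi$ preserves mass.

We may choose $\tau$ to extend the given observed data law, with any positive law for $V$ on the event that it is not revealed. This gives every value in the stated interval. Positivity excludes all others. $\square$
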